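\documentclass[a4paper]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\En}{\mathit{En}}
\newcommand{\ovf}{\mathsf{ovf}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\Forward}{\mathsf{Forward}}
\newcommand{\Overflow}{\mathsf{Overflow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cond}{\mathcal{C}}

\title{Approximating Stack Overflow Probabilities of Recursive Markov Chains\\
with the Stack Bound in Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
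\maketitle

\begin{abstract}
Recursive Markov chains (RMCs) are recursive state machines whose transitions
carry probabilities. They model probabilistic programs with recursion.
Algorithms that analyze such machines under a bound $h$ on the stack height
process the $h$ levels one at a time, although $h$ takes only $\log h$ bits to
write down. We ask whether this is necessary. The bound cannot simply be
dropped: without it, even a constant-error approximation of termination
probabilities is known to be PosSLP-hard.

We give a deterministic algorithm for RMCs with any number of exits that runs in
time polynomial in the size of the RMC, $\log h$ and $1/\eps$, in the Turing
model. It computes the probability of stack overflow with relative error $\eps$,
and the probability of reaching each exit without overflow with additive error
$\eps$. We also show that two natural strengthenings are $\#\mathrm{P}$-hard,
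already for single-exit RMCs of constant treewidth: additive error $2^{-j}$ with
$j$ in unary, and a factor-two approximation of the exit probability.
\end{abstract}

\section{Introduction}

\noindent{\em Recursive state machines and probabilities.}
A recursive state machine (RSM)~\cite{ABEGRY05} has one finite component for
each method of a program. Components call each other through boxes, and the
exits of a component stand for its return values. When the transitions are
labeled by probabilities, the result is a recursive Markov chain
(RMC)~\cite{EY09}, a model equivalent to probabilistic pushdown
automata~\cite{EKM06}.

\noindent{\em Bounded stack height.}
Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal~\cite{CIPG15} study the distance
$d(u,v,h)$: the semiring sum over all same-context paths from $u$ to $v$ of stack
height at most $h$. For single-exit RSMs of constant treewidth with $n$ nodes and
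$b$ boxes, their preprocessing uses $O((n+h\cdot b)\cdot\log n)$ semiring
operations. They suggest the bound $h$ as a way to approximate reachability
probabilities, and they close by asking about multiple exits.

For plain reachability the factor $h$ is harmless, because the distances stop
changing after at most $n$ levels. Probabilities need not stop changing, and the
factor $h$ is then exponential in the length of the input. This leads to our
question. \emph{Can bounded height probabilities be approximated in time
polynomial in $\log h$?} In particular, can we find the probability that a
program overflows a given stack, without visiting every level of that stack?

\noindent{\em Two obstacles.}
The two obvious shortcuts both fail.
\begin{itemize}
\item \emph{Passing to the limit.} One might start from the probabilities for
$h=\infty$. With multiple exits, approximating these within any constant below
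$1/2$ is PosSLP-hard~\cite{EY09}. PosSLP is the problem of deciding the sign of
an integer given by an arithmetic circuit, and it captures unit-cost exact
arithmetic~\cite{ABKM09}.
\item \emph{Rounding the bound.} The overflow probability can fall from $0.99$ to
$0.01$ within fourteen levels located at an exponential height
(Example~\ref{ex:threshold}). Runs in that example are doubly exponentially long,
so direct simulation does not help either.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & No stack bound & Bound $h$ in binary (this paper)\\
\hline
Multiple exits, additive error $\eps$ & PosSLP-hard~\cite{EY09} &
time $\mathrm{poly}(|A|,\log h,1/\eps)$, Theorem~\ref{thm:main}\\
\hline
Single exit, additive error $2^{-j}$ & time $\mathrm{poly}(|A|,j)$~\cite{ESY12} &
$\#\mathrm{P}$-hard, Theorem~\ref{thm:hard}\\
\hline
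\end{tabular}
\caption{Approximating the exit probabilities of an RMC $A$.}\label{tab:results}
\end{table}

\noindent{\em Our contributions.}
We answer the question for all RMCs, with no assumption on treewidth, on the
number of exits, or on termination.
\begin{enumerate}
\item \emph{(General result).} In deterministic time polynomial in the size of
the RMC, $\log h$ and $1/\eps$, we compute every bounded height exit probability
with additive error $\eps$, and the overflow probability with \emph{relative}
error $\eps$ (Theorem~\ref{thm:main}). The latter can be doubly exponentially
small, so it is returned in floating point.
\item \emph{(Lower bounds).} Unless $\mathrm{FP}=\#\mathrm{P}$, the dependence on
$1/\eps$ cannot be made polylogarithmic, and the error for exit probabilities
cannot be made relative. Both statements hold for single-exit RMCs whose control
flow graphs are acyclic and have treewidth at most four (Theorem~\ref{thm:hard}).
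\end{enumerate}
Table~\ref{tab:results} shows that a binary stack bound reverses the known
picture. The hard problem of the unbounded setting becomes tractable, and the
tractable one becomes hard.

\noindent{\em Technical contribution.}
We skip many levels at once by a truncated Newton step, which we call a
\emph{jump}. A jump needs no subtraction, so polynomially many jumps can be
carried out in floating point. Our main tool is a potential with polynomial range
such that every jump that changes it little is accurate
(Lemma~\ref{lem:quiet}). The potential depends on a fixed point that we cannot
compute, and we therefore use it twice. First, a pigeonhole argument shows that
some vector in a short list can stand in for the fixed point. Conditioning on
this vector gives a single-exit machine with a known fixed point. There the
potential is computable, and it tells us how far to jump.

\noindent{\em A byproduct.}
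Unbounded termination probabilities can be approximated within $\eps$ in time
polynomial in the input size and $1/\eps$, if the input includes a stack bound in
binary that is exceeded with probability at most $\eps$
(Corollary~\ref{cor:unbounded}).

\subsection{Related Work}

\noindent{\em Stack height.}
Besides~\cite{CIPG15}, the closest work is that of Br\'azdil, Esparza and
Kiefer~\cite{BEK09} on the distribution of the maximal stack height of
probabilistic pushdown automata. They compute it through a sequence of linear
systems, and suggest a possibly faster approximation that yields safe stack
bounds. For one-counter models, logarithmic reduction doubles the counter bound
in each step~\cite{LR93}. We know of no earlier algorithm for general RMCs that
achieves a prescribed error in time polynomial in the size of the RMC and
$\log h$. In a related setting, computing optimal policies of Markov decision
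processes with a binary time horizon is EXPTIME-complete~\cite{BKNPS19}.

\noindent{\em Newton's method.}
Newton's method was introduced for RMCs in~\cite{EY09}. It can need exponentially
many iterations for a single bit~\cite{EKL10a}, and the general upper bounds
of~\cite{SEY15} are exponential. It yields polynomial time for single-exit
RMCs~\cite{ESY12} and one-counter automata~\cite{SEY15}. All these results concern
an unbounded stack.

\noindent{\em Borrowed ideas.}
That Newton steps can be expressed without subtraction is familiar from Newton's
method over semirings~\cite{EKL10b}. Subtraction-free state elimination is due
to~\cite{GTH85}. Conditioning on the exit to obtain a single-exit machine is due
to~\cite{BKKV15}. That construction uses the exact termination probabilities; we
show that, under a stack bound, an efficiently computable substitute is enough.
The hitting time estimate in Lemma~\ref{lem:long} is in the spirit of the
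surprise probability bounds of~\cite{NPZ17}. Our lower bound uses cycles of prime
lengths, as in~\cite{SM73}.

\section{Definitions}\label{sec:defs}

Inequalities between vectors are coordinatewise, and logarithms are binary.

\subsection{Recursive Markov chains}

\begin{definition}[RMCs]
An RMC $A$ consists of components $A_1,\dots,A_k$. Component $A_i$ has an entry
$\En_i$, a set of exits, internal nodes and boxes. A box calls some component. It
has one \emph{call node} $c$, and one \emph{return node} for each exit of the
called component $A_{Y(c)}$. For a return node $v$, we write $c(v)$ for the call
node of its box and $a(v)$ for the corresponding exit. Entries, internal nodes
and return nodes are \emph{ordinary}. Each ordinary node has a rational
probability distribution on the nodes of its component that are not return nodes.
\end{definition}

We write $|A|$ for the bit size of $A$, $n$ for its number of nodes, and $\En(e)$
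for the entry of the component of an exit $e$. Multiple entries can be handled by
making one copy of a component per entry. In machines that we construct, an
ordinary node may also be a \emph{sink}, with no outgoing edges.

\noindent{\bf Runs.}
A configuration $(u,L)$ consists of a node and a sequence of boxes, and its
\emph{height} is $|L|$. At an ordinary node the run follows the distribution of
that node. At a call node it pushes the box and moves to the entry of the callee.
At an exit it pops a box and moves to the matching return node, or stops if the
stack is empty.

\subsection{Problems}

Let $d(\En(e),e,h)$ be the probability that the run from $(\En(e),\emptyset)$
stops at $(e,\emptyset)$ without exceeding height $h$. This is the bounded height
distance of~\cite{CIPG15} for the usual sum and product. Let $\ovf(i,h)$ be the
probability that the run from $(\En_i,\emptyset)$ exceeds height $h$. We want to
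approximate both quantities, with $h$ given in binary.

\begin{remark}
The probability of reaching a given ordinary node before overflowing is a special
case. Treat arrival at that node as an additional exit, which every caller passes
on.
\end{remark}

\begin{example}\label{ex:threshold}
Let $m\ge4$. Component $C_0$ returns a fair bit, and $C_j$ returns the conjunction
of two calls to $C_{j-1}$. Thus $C_m$ returns true with probability
$\alpha=2^{-2^m}$. Component $Q$ calls itself once with probability $1/2$, and then
returns. The main component calls $Q$ and $C_m$ in a loop until $C_m$ returns
true. For $h>m$ it overflows with probability
$2^{-h}/(2^{-h}+\alpha-2^{-h}\alpha)$. This is above $0.99$ for $h=2^m-7$ and below
$0.01$ for $h=2^m+7$.
\end{example}

\subsection{Summaries}

A \emph{summary} is a vector $x\ge0$ indexed by exits whose \emph{deficits}
$y_i(x)=1-\sum_{e\text{ exit of }A_i}x_e$ are nonnegative. The weighted graph
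$G(x)$ consists of the edges of $A$ and, for each return node $v$, a
\emph{summary edge} $(c(v),v)$ of weight $x_{a(v)}$. This is the only edge into
$v$. We view $G(x)$ as a substochastic matrix, and call it \emph{transient} if its
spectral radius is below one. The mass missing from row $u$ is denoted by
$\leak(u)$. It is $y_{Y(c)}(x)$ at a call node $c$, one at sinks and exits, and zero
elsewhere. Put
\[
d_x=\sum_{j\ge0}G(x)^j,\qquad F_e(x)=d_x(\En(e),e),\qquad
x^{(t)}=F^t(0),\qquad y^{(t)}=y(x^{(t)}).
\]
The map $F$ is monotone. Splitting a run at its outermost calls gives
$d(\En(e),e,h)=x^{(h+1)}_e$. The vectors $x^{(t)}$ increase to a fixed point $q^*$
of $F$. If $G(x)$ is transient, the probability of reaching no exit from $v$ is
\begin{equation}\label{eq:fail}
f_x(v):=1-\sum_e d_x(v,e)=\sum_{u\text{ not an exit}}d_x(v,u)\,\leak(u).
\end{equation}

The supports of $x^{(t)}$ and $y^{(t)}$ determine those of $x^{(t+1)}$ and
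$y^{(t+1)}$ by graph reachability. The first support grows, the second shrinks,
and there are at most $n$ coordinates in total. Hence both are constant for
$t\ge n$, and they are computable in polynomial time for every $t$.

A deficit accounts for divergence as well as overflow. The next lemma separates
the two.

\begin{lemma}[Normal form]\label{lem:normal}
An RMC can be transformed in polynomial time into a machine with sinks that
satisfies the following. Here $n$, $x^{(t)}$, $y^{(t)}$ and $q^*$ refer to the new
machine, $p\le1/2$ is a lower bound on its positive transition probabilities, and
$\mu=p^{n^n}$.
\begin{enumerate}
\item For all $h$, the values $d(\En(e),e,h)$ and $\ovf(i,h)$ of the original RMC
equal $x^{(h+1)}_e$ and $y^{(h+1)}_i$.
\item $G(q^*)$ is transient, and $d_{q^*}(v,v)\le\mu^{-n}$ if $v$ can reach an exit
in $G(q^*)$.
\item Every $y_i^{(t)}$ is either zero or at least $\mu^{nt}$.
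\end{enumerate}
\end{lemma}
\begin{proof}
Call an ordinary node $u$ of the original RMC a \emph{trap} if, for some $t$, the
chain $G(x^{(t)})$ returns from $u$ to $u$ with probability one. Let $t(u)$ be the
least such $t$. These notions depend only on supports, so they are computable in
polynomial time, and $t(u)$ is at most the number of nodes. A run from
$(u,\emptyset)$ consists of infinitely many independent excursions of height at
most $t(u)$. By minimality, each reaches height $t(u)$ with positive probability.
So almost surely the run never stops and has maximal height exactly $t(u)$.

Give each component a new exit \emph{abort}, which every caller passes on.
Redirect each trap $u$ so that it makes $t(u)$ nested calls through new components
and then aborts. This preserves the bounded height probabilities of the old exits
and the distribution of the maximal height. An original run that neither stops
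nor exceeds height $h$ almost surely visits all of some bottom strongly connected
component of the finite chain of configurations of height at most $h$. Among the
lowest configurations of that component is some $(u,L)$ with $u$ ordinary, and $u$
is a trap, as witnessed by $t=h-|L|$. Hence almost every run of the modified
machine stops or overflows, which gives~(1).

Now turn every ordinary node that cannot reach an exit in $G(q^*)$ into a sink.
This does not change $F$ on $[0,q^*]$. Every node then reaches a node with positive
leak, so $G(q^*)$ is transient.

By considering simple paths, induction shows that positive entries of $x^{(t)}$ are
at least $p^{n^t}$. The support is constant for $t\ge n$, so positive entries of
all $x^{(t)}$ and of $q^*$ are at least $\mu$. A simple path from $v$ to an exit has
weight at least $\mu^n$ and does not revisit $v$, which gives~(2). If
$y_i^{(t+1)}>0$, then by~\eqref{eq:fail} a simple path of $G(x^{(t)})$ leads from
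$\En_i$ to a sink or to a call node with positive leak. This gives~(3) by induction.
\end{proof}

\subsection{Subtraction-free circuits}

A \emph{circuit} has nonnegative rational inputs, and binary gates for addition,
multiplication, and division by a positive value. Our algorithms build circuits,
and we analyze the exact values of these circuits. A floating-point number has
both its mantissa and its exponent in binary. The following facts are standard.

\begin{lemma}\label{lem:circuits}
(1)~Suppose that a circuit computes the transition probabilities, $x$ and $y(x)$,
and that $G(x)$ is transient. Then polynomially many further gates compute $d_x$
and $f_x$.
(2)~A circuit of bit size $m$ can be evaluated in floating point with relative
error $2^{-j}$ in time polynomial in $m$ and $j$. Zero values are recognized
exactly.
\end{lemma}
\begin{proof}
(1)~Send all leaks to an absorbing state. Eliminating a state $v$ adds
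$G_{uv}G_{vu'}/s$ to $G_{uu'}$, where $s=1-G_{vv}$ is obtained as the sum of the
other weights leaving $v$~\cite{GTH85}. So absorption probabilities have polynomial
circuits. The entry $d_x(u,v)$ is the probability of reaching $v$ from $u$, divided
by the probability of never returning from $v$ to $v$. For $f_x$
use~\eqref{eq:fail}.

(2)~Nonzero values have exponents of $O(m)$ bits. At each gate, the error in the
logarithm of the value is at most the sum of the errors of the two arguments and
the rounding error. So mantissas of $O(m+j)$ bits suffice.
\end{proof}

\section{Algorithms for Jumping over Stack Levels}\label{sec:jumps}

In this section we define jumps, show when they are accurate, and use them to
handle a class of single-exit machines. The lemmas will be applied to two
different machines, so we state their common setting.

\noindent{\bf Setting.}
Fix integers $n,T\ge1$, a rational $\eps\in(0,1]$ and $\mu\in(0,1/2]$. Consider a
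machine with at most $n$ exits and at most $n$ return nodes per component. Let $q$
be a summary, and call a pair $(v,e)$ of a return node and an exit \emph{relevant}
if $q_{a(v)}>0$ and $d_q(v,e)>0$. We call $q$ an \emph{anchor} if $F(q)=q$, the
matrix $G(q)$ is transient, and $d_q(v,v)\le\mu^{-n}$ for all relevant pairs. Fix an
anchor $q$; it need not be the least fixed point. Put
\[
\eta=\frac{\eps}{10},\qquad \theta=\frac{\eps}{96T},\qquad
\delta=\Big(\frac{\theta}{4n}\Big)^2,\qquad \Lambda=n\mu^{-n},\qquad
\psi=\frac{\eps}{16}\,\mu^{nT},\qquad \varphi=2^{-2^B},
\]
where $B$ is a positive integer with $3n\varphi(\Lambda+1)^T\le\psi$. We can take
$B=O(\log(2nT/\eps)+\log\log(1/\mu))$. In this section, \emph{polynomial} means
polynomial in $n$, $\log T$, $1/\eps$, $\log\log(1/\mu)$ and the size of the
machine, whose probabilities may be given by a circuit.

\noindent{\bf Informal description of jumps.}
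A jump replaces $F$ by its tangent at $x$ and iterates the tangent $s$ times. For
$0\le x\le x'\le q$, the identity $d_{x'}=d_x+d_x(G(x')-G(x))d_{x'}$ gives
\begin{equation}\label{eq:diff}
F_e(x')-F_e(x)=\sum_v d_x(\En(e),c(v))\,(x'-x)_{a(v)}\,d_{x'}(v,e),
\end{equation}
where $v$ ranges over return nodes. The Jacobian $J$ of $F$ at $x$ is given by
$(Ju)_e=\sum_v d_x(\En(e),c(v))\,u_{a(v)}\,d_x(v,e)$. So the remainder
$R(x,x')=F(x')-F(x)-J(x'-x)$ satisfies
\begin{equation}\label{eq:rem}
R_e(x,x')=\sum_v d_x(\En(e),c(v))\,(x'-x)_{a(v)}\,\big(d_{x'}(v,e)-d_x(v,e)\big)\ge0 .
\end{equation}
Call $x\in[0,q]$ \emph{admissible} if its residual $r=F(x)-x$ is nonnegative. The
\emph{record} of $x$ is $(x,y(x),r)$. In particular the record of $0$ is
$(0,\one,F(0))$. The \emph{jump of length $s$} leads from $x$ to
\[
x[s]=x+u_s,\qquad\text{where } u_s=\sum_{j<s}J^jr .
\]

\begin{lemma}[Jumps]\label{lem:jump}
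If $x$ is admissible, then so are $x=x[0]\le x[1]\le\cdots$, and
\begin{equation}\label{eq:defect}
F(x[s])=x[s+1]+R(x,x[s]).
\end{equation}
The record of $x[s]$ is obtained from that of $x$ with a number of gates polynomial
in $\log s$ and the number of nodes. The construction does not use $q$.
\end{lemma}
\begin{proof}
We have $u_{s+1}=r+Ju_s$, so $x[s+1]=F(x)+Ju_s$. If $x[s]\le q$, this
gives~\eqref{eq:defect}, and hence $x[s]\le x[s+1]\le F(x[s])\le q$. The first claim
follows by induction.

For the deficits, summing $x[s+1]=F(x)+Ju_s$ over the exits of $A_i$ gives
\[
y_i(x[s+1])=f_x(\En_i)-\sum_v d_x(\En_i,c(v))\,(u_s)_{a(v)}\,(1-f_x(v)).
\]
Expand $f_x(\En_i)$ by~\eqref{eq:fail}, and at each call node $c$ substitute
$y_{Y(c)}(x)=y_{Y(c)}(x[s])+\sum_{v:c(v)=c}(u_s)_{a(v)}$. The negative terms cancel:
\[
y_i(x[s+1])=\sum_{u\text{ sink}}d_x(\En_i,u)+\sum_c d_x(\En_i,c)\,y_{Y(c)}(x[s])
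+\sum_v d_x(\En_i,c(v))\,(u_s)_{a(v)}\,f_x(v).
\]
Thus $(1,u_s,y(x[s]))$ obeys a linear recurrence with a nonnegative matrix, whose
entries are provided by Lemma~\ref{lem:circuits}. Repeated squaring computes this
vector, as well as $J^sr$. By~\eqref{eq:defect}, the new residual is
$J^sr+R(x,x[s])$. Finally, $R_e(x,x[s])$ is the $(\En(e),e)$ entry of
$d_xUd_xUd_{x[s]}$, where $U$ consists of the summary edges with weights $u_s$.
\end{proof}

\noindent{\bf Intuition and marked paths.}
Suppose $d_q(u,e)>0$. Choose a path from $u$ to $e$ with probability proportional
to its weight in $G(q)$. This path is a Markov chain, with transition probabilities
$G(q)_{u'u''}\,d_q(u'',e)/d_q(u',e)$. Given $x\in[0,q]$, put an \emph{$x$-mark} on
each traversal of a summary edge $(c(v),v)$, independently, with probability
$\gamma_x(v)=1-x_{a(v)}/q_{a(v)}$. Informally, a mark is a call that returns under
$q$ but not under $x$. If $K$ is the number of marks, then
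\begin{equation}\label{eq:marks}
d_{x+\lambda(q-x)}(u,e)=d_q(u,e)\cdot\Exp[\lambda^K]\qquad(0\le\lambda\le1,\ 0^0=1).
\end{equation}
The nonlinearity of $F$ comes from paths with at least two marks. We measure it by
$D(x)=R(x,q)$.

\begin{lemma}\label{lem:marks}
Let $x,x'\in[0,q]$, $\lambda\in[0,1]$ and $\zeta\ge0$.
\begin{enumerate}
\item If $x\le x'$, then $D(x)\ge D(x')$.
\item $F(x+\lambda(q-x))\le(1-\lambda)F(x)+\lambda q-\lambda(1-\lambda)D(x)$.
\item If $x\le x'+\zeta q$, then $F(x)\le F(x')+\Lambda\zeta q$.
\end{enumerate}
\end{lemma}
\begin{proof}
All terms vanish at exits with $q_e=0$. Otherwise consider the marked path from
$\En(e)$ to $e$. By~\eqref{eq:marks}, $F_e(x)=q_e\Prob(K=0)$. Splitting the path at
its first mark gives
\begin{equation}\label{eq:first}
q_e\cdot\Prob(\text{the first mark is on the edge into }v)
=d_x(\En(e),c(v))\,(q-x)_{a(v)}\,d_q(v,e).
\end{equation}
After $v$, another mark occurs with probability $1-d_x(v,e)/d_q(v,e)$.
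So~\eqref{eq:rem} gives $D_e(x)=q_e\Prob(K\ge2)$, which implies~(1). Next,
\[
(1-\lambda)F_e(x)+\lambda q_e-F_e(x+\lambda(q-x))
=q_e\,\Exp\big[(\lambda-\lambda^K)\mathbf 1_{K\ge2}\big]\ge\lambda(1-\lambda)D_e(x),
\]
which is~(2). For~(3), apply~\eqref{eq:diff} to $\min(x,x')\le x$. It bounds
$F_e(x)-F_e(x')$ by $\zeta\sum_v d_q(\En(e),v)\,d_q(v,e)$. The sum is $q_e$ times the
expected number of visits of the path to return nodes. This expectation is at
most the sum of $d_q(v,v)$ over relevant pairs $(v,e)$, and so at most $\Lambda$.
\end{proof}

\noindent{\bf Tolerable errors.}
Define the \emph{slack}
\[
\sigma(x)=\eta^2D(x)+\theta\,(q-F(x))+n\varphi q ,
\]
which is nonincreasing in $x$. We show that an error of this size may be made at
every level. The key point is that errors of the first kind do not accumulate,
although $\eta^2$ is typically far larger than $1/T$.

\begin{lemma}[Stability]\label{lem:stable}
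Let $z_0=0$ and $z_1,\dots,z_T\in[0,q]$ satisfy $0\le F(z_t)-z_{t+1}\le3\sigma(z_t)$
for $t<T$. Then
\[
z_T\le x^{(T)}\le z_T+\tfrac{\eps}{16}(q-z_T)+\psi q .
\]
\end{lemma}
\begin{proof}
The first inequality follows from monotonicity. Put
$\lambda_t=3\eta^2+3t\theta\le\eps/16$ and $\bar z_t=z_t+\lambda_t(q-z_t)$. By
Lemma~\ref{lem:marks}(2),
\begin{align*}
F(\bar z_t)&\le(1-\lambda_t)\big(z_{t+1}+3\sigma(z_t)\big)+\lambda_tq
-\lambda_t(1-\lambda_t)D(z_t)\\
&\le(1-\lambda_t)z_{t+1}+\lambda_tq+3\theta(q-z_{t+1})+3n\varphi q
\;=\;\bar z_{t+1}+3n\varphi q .
\end{align*}
The second line uses $\lambda_t\ge3\eta^2$ and $z_{t+1}\le F(z_t)$. By
Lemma~\ref{lem:marks}(3) and induction, $x^{(t)}\le\bar z_t+\zeta_tq$, where
$\zeta_0=0$ and $\zeta_{t+1}=\Lambda\zeta_t+3n\varphi$. Finally,
$\zeta_T\le3n\varphi(\Lambda+1)^T\le\psi$.
\end{proof}

\noindent{\bf The potential.}
For each relevant pair $(v,e)$ we watch two numbers, both nonincreasing in $x$:
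\[
g_x(v,e)=1-\frac{d_x(v,e)}{d_q(v,e)},\qquad \kappa_x(v)=d_q(v,v)\,\gamma_x(v).
\]
The first is the probability of a mark after $v$. The second is the expected
number of marks on the edge into $v$, given that this edge is used. We measure
them on a scale that is logarithmic for moderate values and doubly logarithmic
for tiny ones. Let $\ell=\log(1/\delta)$, and let $[\,\cdot\,]_a^b$ denote truncation
to the interval $[a,b]$. Put
\[
\Psi(s)=\frac1\eta\,\big[\log s\big]_{-2\ell}^{2\ell}
-2\,\big[\log\log(1/s)\big]_0^{B+1},\qquad
\Phi(x)=\sum_{(v,e)\text{ relevant}}\big(\Psi(g_x(v,e))+\Psi(\kappa_x(v))\big).
\]
The second bracket is zero for $s\ge1/2$, and $\Psi(0)$ is defined by continuity.
Both terms of $\Psi$ are nondecreasing, so $\Phi$ is nonincreasing. Its values lie
in an interval of polynomial length
\[
M=\big\lceil 2n^2(4\ell/\eta+2B+2)\big\rceil .
\]

\begin{lemma}[Small change of potential]\label{lem:quiet}
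If $0\le x\le x'\le q$ and $\Phi(x)-\Phi(x')\le1$, then $R(x,x')\le\sigma(x')$.
\end{lemma}
\begin{proof}
Let $s\ge s'$ be the values of a watched number at $x$ and $x'$. Each term of $\Psi$
changes by at most one between them. Hence one of the following holds:
\[
\text{(a) } s\le\varphi;\qquad \text{(b) } s'\ge1/\delta;\qquad
\text{(c) } s\le\delta\text{ and }s'\ge s^{3/2};\qquad \text{(d) } s\le(1+\eta)s'.
\]
Indeed, suppose that (a) and (b) fail. If $s\le\delta$, the second bracket truncates
neither value, and $\log(1/s')\le\sqrt2\log(1/s)$. If $s>\delta$, the first bracket
truncates neither value, and $s\le2^\eta s'\le(1+\eta)s'$.

Fix an exit $e$ with $q_e>0$, as the other exits are trivial, and consider the
random path from $\En(e)$ to $e$. Let $\Gamma=(q_e-F_e(x'))/q_e$ be the probability
that it has an $x'$-mark. Only relevant pairs contribute to~\eqref{eq:rem}. Fix
one, say $(v,e)$, and write its term as $q_e\rho$. Write $g,\kappa,\gamma$ for the
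values at $x$, and $g',\kappa',\gamma'$ for those at $x'$. Let $H$ be the probability
that the path visits $v$. The probability in~\eqref{eq:first} is at most $H$. It is
also at most $H\kappa$, the expected number of $x$-marks on the edge into $v$. Since
$x'-x\le q-x$, we get
\begin{equation}\label{eq:rho}
\rho\le H\min(1,\kappa)\,(g-g').
\end{equation}
Given that $v$ is visited, the number $Z\ge1$ of visits is geometric with mean
$d_q(v,v)$. Summing the geometric series gives
\[
\Exp[(1-\gamma')^{Z-1}]=\frac1{1+\kappa'-\gamma'},\qquad
1-\Exp[(1-\gamma')^{Z}]=\frac{\kappa'}{1+\kappa'-\gamma'} .
\]
The first quantity bounds from above the probability of no $x'$-mark after the first
visit. The second is the probability that the edge into $v$ gets an $x'$-mark.
Together with the Markov property at the first visit, this yields
\begin{equation}\label{eq:gamma}
\kappa'(1-g')\le1,\qquad \Gamma\ge\tfrac12H\min(1,\kappa'),\qquad \Gamma\ge Hg'.
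\end{equation}
We now go through the cases, using~\eqref{eq:rho} and~\eqref{eq:gamma}. Note that
$g$ cannot satisfy~(b).
\begin{itemize}
\item If $\kappa$ or $g$ satisfies (a), then $\rho\le\varphi$.
\item If $\kappa$ satisfies (b), then $\rho\le H(1-g')\le H\delta\le2\delta\Gamma$.
\item If both satisfy (c), then
$\rho\le H\max(\kappa,g)^2\le\sqrt\delta\,H\max(\kappa',g')\le2\sqrt\delta\,\Gamma$.
\item If $\kappa$ satisfies (c) and $g$ satisfies (d), then
$\rho\le H\delta\eta g'\le\delta\Gamma$.
\item If $\kappa$ satisfies (d) and $g$ satisfies (c), then
$\rho\le2H\min(1,\kappa')\,\delta\le4\delta\Gamma$.
\item If both satisfy (d), then $(x'-x)_{a(v)}\le\eta(q-x')_{a(v)}$ and
$d_{x'}(v,e)-d_x(v,e)\le\eta\,(d_q(v,e)-d_{x'}(v,e))$. Also $d_x\le d_{x'}$. So
$q_e\rho$ is at most $\eta^2$ times the term of $v$ in $R_e(x',q)=D_e(x')$.
\end{itemize}
Summing over at most $n$ nodes $v$ gives
$R_e(x,x')\le\eta^2D_e(x')+4n\sqrt\delta\,q_e\Gamma+n\varphi q_e=\sigma_e(x')$.
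\end{proof}

\noindent{\bf Long jumps.}
A very long jump that changes the potential little ends at a vector with a small
residual. Put $\beta=\theta/(2n)$ and $S=n+n\lceil(2^B+n)/\beta\rceil$. Then $\log S$ is
polynomial and $n(1-\beta)^{S/n-1}\le\varphi$.

\begin{lemma}\label{lem:long}
If $x$ is admissible, $w=x[S]$ and $\Phi(x)-\Phi(w)\le1$, then $F(w)-w\le3\sigma(w)$.
\end{lemma}
\begin{proof}
Let $E=q-x$. From $F(q)=q$ we get $E=r+JE+D(x)$, so $0\le r\le E-JE$. Consider the
substochastic chain on $\{e:E_e>0\}$ with transition probabilities $J_{ea}E_a/E_e$.
Let $\tau\ge1$ be the number of states it visits before it dies, counted with
repetitions. From state $e$ we have $\Prob(\tau>s)=(J^sE)_e/E_e$. We claim that
\begin{equation}\label{eq:hazard}
\Prob(\tau=S+1)\le\theta\,\Prob(\tau>S+1)+\varphi .
\end{equation}
If $\tau=S+1$, some state $a$ is visited at least $S/n$ times. We bound the
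probability of this joint event for each $a$. Let $\pi$ be the probability of
returning from $a$ to $a$. If $\pi\le1-\beta$, the bound is $(1-\beta)^{S/n-1}$. If
$\pi=1$, it is zero. Otherwise condition on visiting $a$. The trajectory then
consists of a prefix, the first $N$ members of an independent sequence of
excursions from $a$ to $a$, and a final piece. The number $N$ is independent of
these pieces, and $\Prob(N=j)=\frac{1-\pi}{\pi}\Prob(N>j)\le2\beta\,\Prob(N>j)$. Given
the pieces, at most one value of $N$ makes $\tau=S+1$, and all larger values make
$\tau>S+1$. So the bound in this case is $2\beta\,\Prob(\tau>S+1)$. Summing over $a$
proves~\eqref{eq:hazard}.

It follows that $J^Sr\le J^SE-J^{S+1}E\le\theta J^{S+1}E+\varphi q$. This also holds
where $E_e=0$, since $J^SE\le E$. Moreover,
\[
J^{S+1}E=E-\sum_{j\le S}J^j(E-JE)\le q-x[S+1]=q-F(w)+R(x,w).
\]
Hence $F(w)-w=J^Sr+R(x,w)\le\theta(q-F(w))+\varphi q+2R(x,w)$, which is at most
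$3\sigma(w)$ by Lemma~\ref{lem:quiet}.
\end{proof}

\noindent{\bf Informal description of $\Forward$.}
Suppose that every component has exactly one exit, that there are no sinks, and
that the anchor is $q=\one$. Then $d_\one(v,e)=1$ for the exit $e$ of the component
of $v$. So
\[
g_x(v,e)=f_x(v),\qquad \kappa_x(v)=d_\one(v,v)\,y_{Y(c(v))}(x).
\]
Circuits compute these numbers from the record of $x$. As $\Psi$ is
$(1/\eta+3)$-Lipschitz in $\log s$, Lemma~\ref{lem:circuits} lets us estimate
differences of $\Phi$ within $1/4$. Algorithm $\Forward$ uses binary search to jump
just far enough for the potential to drop noticeably.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{$\Forward$}
\KwIn{A single-exit machine without sinks and with anchor $\one$; the number $T$}
\KwOut{A circuit for the record of an approximation of $x^{(T)}$}
$x\gets0$; $t\gets0$\;
\While{$t<T$}{
  $\mathit{lo}\gets0$; $\mathit{hi}\gets T-t$\;
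  \While{$\mathit{hi}-\mathit{lo}>1$}{
    $s\gets\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$; estimate $\Phi(x)-\Phi(x[s])$ within $1/4$\;
    \leIf{the estimate is at most $3/4$}{$\mathit{lo}\gets s$}{$\mathit{hi}\gets s$}
  }
  $x\gets x[\mathit{hi}]$; $t\gets t+\mathit{hi}$\;
}
\Return{$x$}
\end{algorithm}

\begin{theorem}\label{thm:forward}
In the setting of this section, consider a single-exit machine without sinks for
which $\one$ is an anchor. $\Forward$ runs in polynomial time and returns a circuit
for the record of a vector $\xi$ with
\[
\xi\le x^{(T)}\le\xi+\tfrac{\eps}{16}(\one-\xi)+\psi\one .
\]
\end{theorem}
\begin{proof}
Consider an iteration that starts from $x$ at time $t$ and makes a jump of length
$s$. Define $z_{t+j}=x[j]$ for $0\le j\le s$. The search ends with $\mathit{lo}=s-1$, so
$\Phi(x)-\Phi(x[j])\le1$ for all $j<s$. By~\eqref{eq:defect} and
Lemma~\ref{lem:quiet}, $0\le F(z_{t+j})-z_{t+j+1}\le\sigma(z_{t+j})$ for these $j$.
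Lemma~\ref{lem:stable} gives the bounds for $\xi=z_T$.

Every jump except the last lowers $\Phi$ by at least $1/2$, so there are at most
$2M+1$ jumps. By Lemma~\ref{lem:jump} all circuits have polynomial size. Each of the
polynomially many estimates evaluates such a circuit from scratch.
\end{proof}

\section{Algorithms for RMCs with Multiple Exits}\label{sec:main}

Let $A$ be in the normal form of Lemma~\ref{lem:normal}, with $n$ and $\mu$ as given
there, and let $T=h+1$. Then $q=q^*$ is an anchor, and $\log\log(1/\mu)$ is polynomial
in $|A|$. We cannot evaluate the potential of $A$, since we do not know $q$. We can
still make jumps.

\noindent{\bf The conditioned machine.}
Let $w$ be admissible. The machine $\Cond_w$ has one component for each exit $e$ of
$A$ with $w_e>0$. This component contains a copy of each node $u$ with $d_w(u,e)>0$.
Its entry is the copy of $\En(e)$, which exists because $F_e(w)\ge w_e>0$. Its only
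exit is the copy of $e$. Each edge $(u,u')$ of positive weight in $G(w)$ between
these nodes receives the probability
\[
G(w)_{uu'}\,d_w(u',e)/d_w(u,e).
\]
These probabilities sum to one at each $u\ne e$. If the edge is a summary edge, it
is routed through a new box that calls the component of $a(u')$ and has the copy of
$u'$ as its return node. All remaining copies are internal nodes.

For a vector $\xi$ indexed by the exits of $\Cond_w$, let $w\circ\xi$ be the
coordinatewise product, with value zero where $w_e=0$. We mark objects that belong
to $\Cond_w$ with a hat.

\begin{lemma}\label{lem:cond}
The machine $\Cond_w$ satisfies the hypotheses of Theorem~\ref{thm:forward} with the
same $n$ and $\mu$. The vectors $z_t=w\circ\hat F^t(0)$ satisfy $z_t\le w$ and
\[
0\le F(z_t)-z_{t+1}\le F(w)-w .
\]
\end{lemma}
\begin{proof}
The factors $d_w(\cdot,e)$ telescope along paths. Therefore
\[
\hat F_e(\xi)=F_e(w\circ\xi)/F_e(w),\qquad
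\hat d_\one(v,v)=d_w(v,v)\le d_q(v,v)\le\mu^{-n}
\]
for every return node $v$ of $\Cond_w$. In particular $\hat F(\one)=\one$. Every node
reaches the exit of its component, so $\hat G(\one)$ is transient and there are no
sinks. There are at most $n$ components, each with at most $n$ return nodes.

Clearly $z_t\le w$. If $w_e>0$, then $(z_{t+1})_e=F_e(z_t)\,w_e/F_e(w)$. So
$F_e(z_t)-(z_{t+1})_e=F_e(z_t)(1-w_e/F_e(w))$, which lies between $0$ and
$F_e(w)-w_e$. If $w_e=0$, the difference is $F_e(z_t)\le F_e(w)=F_e(w)-w_e$.
\end{proof}

\noindent{\bf Algorithm $\Overflow$.}
By Lemma~\ref{lem:cond}, conditioning on $w$ costs at most the residual of $w$ at
each level. The algorithm makes $M$ long jumps, one of which must end with a
tolerable residual. It does not need to know which one. Every candidate gives a
lower bound on $x^{(T)}$, so it tries them all and keeps the best answers.

\begin{algorithm}[ht]
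\small\DontPrintSemicolon
\caption{$\Overflow$}
\KwIn{An RMC $A$, a stack bound $h$, an error $\eps$}
Put $A$ in normal form; $T\gets h+1$; $w\gets0$\;
\For{$m\gets1$ \KwTo $M$}{
  $w\gets w[S]$\;
  $\xi\gets\Forward(\Cond_w,T)$\;
  Store the candidate $z=w\circ\xi$ and its deficits $y(z)$\;
}
Evaluate all candidates and their deficits with relative error $\eps/4$\;
For each exit $e$, output the largest $z_e$\;
For each component $A_i$, output $0$ if $y_i^{(T)}=0$, and the smallest $y_i(z)$ otherwise\;
\end{algorithm}

\begin{lemma}\label{lem:correct}
Every candidate satisfies $z\le x^{(T)}$. Some candidate also satisfies
\begin{equation}\label{eq:good}
x^{(T)}-z\le\tfrac{\eps}{8}(q-z)+2\psi q .
\end{equation}
\end{lemma}
\begin{proof}
Fix an iteration, and let $z_t$ be as in Lemma~\ref{lem:cond}. Multiplying the
bounds of Theorem~\ref{thm:forward} by $w\le q$ gives
\[
0\le z_T-z\le\tfrac{\eps}{16}(q-z)+\psi q .
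\]
Since $z_{t+1}\le F(z_t)$ for all $t$, we have $z\le z_T\le x^{(T)}$.

The potential of $A$ drops by at most $M$ over the $M$ long jumps, so one of them
lowers it by at most one. Its endpoint $w$ satisfies $F(w)-w\le3\sigma(w)$ by
Lemma~\ref{lem:long}. As $z_t\le w$ and $\sigma$ is nonincreasing,
Lemma~\ref{lem:cond} gives $0\le F(z_t)-z_{t+1}\le3\sigma(z_t)$. By
Lemma~\ref{lem:stable}, $x^{(T)}-z_T\le\frac{\eps}{16}(q-z)+\psi q$. Adding the two
bounds gives~\eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:time}
$\Overflow$ runs in time polynomial in $|A|$, $\log h$ and $1/\eps$.
\end{lemma}
\begin{proof}
Both $M$ and $\log S$ are polynomial. So by Lemma~\ref{lem:jump}, one circuit of
polynomial size computes the records of all the vectors $w$. By
Lemma~\ref{lem:circuits}(1), it extends to the probabilities of each $\Cond_w$, and
Theorem~\ref{thm:forward} applies. The deficits of a candidate are
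\[
y_i(z)=y_i(w)+\sum_{e\text{ exit of }A_i,\ w_e>0}w_e(1-\xi_e).
\]
They need no subtraction, because the numbers $1-\xi_e$ are the deficits in the
record of $\xi$. Evaluation is by Lemma~\ref{lem:circuits}(2), and the test
$y_i^{(T)}=0$ involves only supports.
\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
Consider (i)~an RMC $A$ with rational probabilities and any number of exits;
(ii)~a stack bound $h$ in binary; and (iii)~a rational $\eps\in(0,1]$. In
deterministic time polynomial in $|A|$, $\log h$ and $1/\eps$, algorithm $\Overflow$
computes floating-point numbers that approximate
\begin{enumerate}
\item every exit probability $d(\En(e),e,h)$ with additive error at most $\eps$; and
\item every overflow probability $\ovf(i,h)$ with relative error at most $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
The time bound is Lemma~\ref{lem:time}. By Lemma~\ref{lem:normal}(1), the targets
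are $x_e^{(T)}$ and $y_i^{(T)}$. The right side of~\eqref{eq:good} is at most $\eps/4$
in each coordinate, which gives~(1).

For~(2), assume $y_i^{(T)}>0$. Every candidate has $y_i(z)\ge y_i^{(T)}$.
Sum~\eqref{eq:good} over the exits of $A_i$. Using $\sum_eq_e\le1$ and
Lemma~\ref{lem:normal}(3), we get
\[
y_i(z)-y_i^{(T)}\le\tfrac\eps8\,y_i(z)+\tfrac\eps8\,\mu^{nT}
\le\tfrac\eps8\big(y_i(z)+y_i^{(T)}\big).
\]
So some candidate has $y_i(z)\le(1+\eps/3)\,y_i^{(T)}$. Together with the evaluation
error $\eps/4$, the relative error is at most $\eps$.
\end{proof}

\noindent{\bf Choosing a stack size.}
Run a binary search on $h$, comparing a target probability with estimates of
relative error $\eps/2$. This gives the following.

\begin{corollary}\label{cor:size}
Given an RMC, a component $A_i$, a target $\alpha\in(0,1)$, a limit $h_{\max}$ in
binary and $\eps\in(0,1]$, one can do one of the following in time polynomial in the
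input size and $1/\eps$: report correctly that $\ovf(i,h_{\max})>(1-\eps)\alpha$, or
find $h\le h_{\max}$ with $\ovf(i,h)\le(1+\eps)\alpha$ and
$\ovf(i,h')>(1-\eps)\alpha$ for all $h'<h$.
\end{corollary}

\noindent{\bf Unbounded stacks.}
Removing the stack bound increases the probability of an exit of $A_i$ by at most
$\ovf(i,h)$. So Theorem~\ref{thm:main}, applied with error $\eps/4$, gives the
following.

\begin{corollary}\label{cor:unbounded}
Given an RMC $A$, an exit $e$ of $A_i$, a bound $h$ and $\eps\in(0,1]$, one can compute
in time polynomial in $|A|$, $\log h$ and $1/\eps$ an interval of length at most
$\ovf(i,h)+\eps$ that contains the probability of stopping at $e$ with an unbounded
stack.
\end{corollary}

\section{Lower Bounds for Constant Treewidth RMCs}\label{sec:hard}

We now show that the guarantees of Theorem~\ref{thm:main} cannot be strengthened
in two natural ways, even for the machines studied in~\cite{CIPG15}. As there, the
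\emph{control flow graph} of a component consists of its edges and its summary
edges. We reduce from the permanent of an $m\times m$ matrix $X$ with entries in
$\{0,1\}$, which is $\#\mathrm P$-hard~\cite{Valiant79}.

\noindent{\bf The permanent as a sum over stack heights.}
Let $\pi_1,\dots,\pi_m$ be the first $m$ odd primes, and let $P$ be their product, so
that $\log P=O(m\log m)$. Let $N_{j,\rho}(t)$ be the number of integers $s\in[0,t)$ with
$s\equiv\rho\pmod{\pi_j}$. Then
\[
\chi_j(t)=N_{j,0}(t)-2N_{j,1}(t)+N_{j,2}(t)
\]
is $1$ if $t\equiv1$, is $-1$ if $t\equiv2$, and is $0$ otherwise, modulo $\pi_j$. Let $X'$
be the $2m\times m$ matrix with the identity on top of $X$, and put
$\omega(t)=\prod_{l=1}^{2m}\sum_jX'_{lj}\chi_j(t)$. By the Chinese remainder theorem,
\begin{equation}\label{eq:perm}
\sum_{t=0}^{P-1}\omega(t)
=\sum_{\chi\in\{\pm1\}^m}\Big(\prod_j\chi_j\Big)\prod_i\sum_jX_{ij}\chi_j
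=2^m\,\mathrm{perm}(X).
\end{equation}
The last step is the polarization formula for the permanent (see~\cite{Glynn10}):
a term survives the summation only if it picks every column exactly once.

\noindent{\bf The construction.}
Let $\alpha=1/(20P^3(m+1)^{2m+1})$. To \emph{fail} means to call a component that
always calls itself. All components have one exit.
\begin{itemize}
\item \emph{Clocks $C_{j,\rho}$, for $0\le\rho<\pi_j$.} For $\rho\ge1$, the clock calls
$C_{j,\rho-1}$ and returns. The clock $C_{j,0}$ returns at once with probability
$\alpha$, and otherwise calls $C_{j,\pi_j-1}$ and returns.
\item \emph{Products $W^+$ and $W^-$.} Each performs $2m$ rounds. In round $l$ it picks
$j$ uniformly, and picks $\rho=0,1,2$ with probabilities $\frac14,\frac12,\frac14$. It
calls $C_{j,\rho}$ if $X'_{lj}=1$ and fails otherwise. At the end, $W^+$ returns if
$\rho=1$ was picked an even number of times, and $W^-$ returns if this number is odd.
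In the other case each fails.
\item \emph{Sums $V^+$ and $V^-$.} The component $V^\pm$ calls $W^\pm$ with probability
$\alpha$ and otherwise calls itself. Then it returns.
\end{itemize}
The machine has polynomial size and acyclic control flow graphs. The graph of
$W^\pm$ has two nodes per round, one for each parity, and one node for failure.
These are joined by internally disjoint paths, each of which connects consecutive
rounds or has the failure node as an end. So its treewidth is at most four. The
other graphs have treewidth at most two. Write $x^{(t)}(C)$ for the coordinate of
$x^{(t)}$ at the exit of a component $C$.

\begin{lemma}\label{lem:perm}
We have
$x^{(P+1)}(V^+)-x^{(P+1)}(V^-)=\alpha\,(\alpha/4m)^{2m}\,\big(2^m\mathrm{perm}(X)+\zeta\big)$
with $|\zeta|\le1/4$.
\end{lemma}
\begin{proof}
A run of $C_{j,\rho}$ has a chance to stop recursing at the heights congruent to
$\rho$. So $x^{(t)}(C_{j,\rho})=1-(1-\alpha)^{N_{j,\rho}(t)}$. For $t\le P$, the number
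$x^{(t)}(C_{j,\rho})/\alpha$ is therefore within $\alpha P^2/2$ of $N_{j,\rho}(t)$. Define
$\tilde\omega(t)$ like $\omega(t)$, with these numbers in place of $N_{j,\rho}(t)$.
Expanding the product gives
$x^{(t+1)}(W^+)-x^{(t+1)}(W^-)=(\alpha/4m)^{2m}\,\tilde\omega(t)$. Unrolling
$x^{(t+1)}(V^\pm)=\alpha x^{(t)}(W^\pm)+(1-\alpha)x^{(t)}(V^\pm)$ yields
\[
x^{(P+1)}(V^+)-x^{(P+1)}(V^-)
=\alpha\,(\alpha/4m)^{2m}\sum_{t=0}^{P-1}(1-\alpha)^{P-1-t}\,\tilde\omega(t).
\]
Each of the $2m$ factors of $\omega(t)$ has absolute value at most $m$, and differs from
the corresponding factor of $\tilde\omega(t)$ by at most $2m\alpha P^2\le1$. Hence
$|\tilde\omega(t)-\omega(t)|\le4m^2\alpha P^2(m+1)^{2m-1}$. Replacing the power of
$1-\alpha$ by one costs at most a further $\alpha Pm^{2m}$ per term. The total error is
at most $5\alpha P^3(m+1)^{2m+1}=1/4$, and~\eqref{eq:perm} completes the proof.
\end{proof}

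\begin{theorem}\label{thm:hard}
Consider single-exit RMCs whose control flow graphs are acyclic and have treewidth
at most four, with $h$ in binary. The following tasks are $\#\mathrm P$-hard under
polynomial-time Turing reductions:
\begin{enumerate}
\item computing $d(\En(e),e,h)$, or $\ovf(i,h)$, with additive error $2^{-j}$, where $j$
is given in unary;
\item computing a floating-point number within a factor of two of $d(\En(e),e,h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)~Take $h=P$. By Lemma~\ref{lem:perm}, $O(m^2\log m)$ bits of the exit probabilities
of $V^+$ and $V^-$ determine the integer $2^m\mathrm{perm}(X)$. With acyclic control
flow graphs every run stops or overflows, so the exit and overflow probabilities
of a component sum to one.

(2)~Let $Q_0$ be any component. Add components $Q_1,\dots,Q_j$, where $Q_i$ calls
$Q_{i-1}$ twice and returns. Then $x^{(t+j)}(Q_j)=x^{(t)}(Q_0)^{2^j}$. A factor-two
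estimate of the left side either shows that $x^{(t)}(Q_0)=0$ or gives its logarithm
within $2^{-j}$. Since $x^{(t)}(Q_0)\le1$, this solves task~(1) with error $O(2^{-j})$.
\end{proof}

\section{Conclusions}

For probabilities, the linear dependence on the stack bound can be replaced by a
polylogarithmic one, for any number of exits, at a cost polynomial in the inverse
of the error. Unless $\mathrm{FP}=\#\mathrm P$, this is impossible for exponentially
small errors, even with one exit and constant treewidth. We have not optimized the
polynomial, whose degree is large, and we have not implemented the algorithm. It
remains open whether constant treewidth allows a running time that is nearly
linear in the size of the RMC and still polynomial in $\log h$ and $1/\eps$.

\end{document}
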